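# Robust Estimators are Hard to Compute: A Proof by Counting Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Bernholt's theorem on the NP-hardness of robust estimation. For every fixed $c$ with $0<c\le 1/2$, it is NP-hard to decide whether a hyperplane contains a fraction $1-c$ of a point set, when the dimension is part of the input. The reduction places the vertices of a graph on the moment curve and takes points from the line through each edge. It uses one type of point and one count, and it also covers vertical hyperplanes. It follows that exact computation is NP-hard for LMS, LQS, LTS, LTA, MCD, MVE and the Constrained M estimator. The same holds for Projection Depth and Stahel-Donoho, when they are based on the median and the MAD, or on another degenerate location and scale pair for which the maximal outlyingness is attained.

**Keywords:** Robust statistics, NP-hardness, exact fit, moment curve, Clique

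## 1 Introduction

A robust estimator is meant to follow the majority of the data and to ignore the rest. In particular, it notices when a large majority lies exactly on a hyperplane. Bernholt [3] saw that this makes such estimators hard to compute. We give a simpler proof of his theorem for all the estimators on his list, with the definitions stated in Section 3:

- Least Median of Squares (LMS) [16]
- Least Quantile of Squares (LQS) and Least Trimmed Squares (LTS) [17]
- Least Trimmed Absolute Deviation (LTA) [11]
- Minimum Covariance Determinant (MCD) [18] and Minimum Volume Ellipsoid (MVE) [17]
- general subset estimators [3]
- the Constrained M estimator (CM) [2]
- Projection Depth (PD) [20] and Stahel-Donoho (SD) [8], for degenerate location and scale pairs whose maximal outlyingness is attained

The idea is as follows. A nonzero polynomial of degree at most $k$ has at most $k$ roots. So if a graph is drawn with its vertices on the moment curve in $\mathbb R^k$, a hyperplane passes through at most $k$ vertices. It can contain $\binom k2$ edges only if these vertices form a clique.

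Section 2 discusses earlier proofs and the origin of the ideas used here. Section 3 contains the reduction and its consequences for the estimators. We use the following notation:

- A point of $\mathbb R^d$ has coordinates $(x_1,\dots,x_{d-1},y)$. A hyperplane is *non-vertical* if it has the form $y=\sum_{i<d}\beta_ix_i+\beta_d$.
- $r_i(\beta)$ is the vertical residual of the $i$-th point with respect to this hyperplane. $r_{(i)}(\beta)$ is the residual with the $i$-th smallest absolute value.
- A hyperplane *misses* the points that it does not contain.

## 2 Some notes on earlier hardness proofs

As in [3], NP-hardness refers to polynomial-time Turing reductions, and the dimension is part of the input. Estimators are computed exactly, so the output tells us whether a residual, scale, depth or determinant is zero. The only hardness result we import is the NP-completeness of Clique [12].

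The proof in [3] encodes a vertex cover in the coefficients of a hyperplane. It has nine types of points, and a case analysis excludes unintended slopes and intercepts. Moreover, it controls only non-vertical hyperplanes. In its point sets, the vertical hyperplane $x_i=0$ misses just $2\deg(i)+4$ points, while $|V|+|E|+2$ may be missed. Hence the argument given there is incomplete for MCD, MVE, PD and SD, which treat all directions alike. In our reduction no coefficient has to be forced, and vertical hyperplanes are not a separate case.

Several related problems are known to be hard. Amaldi and Kann [1] treat the problem of satisfying as many linear equations as possible. Khachiyan [13] and Erickson [5] reduce Subset Sum to linear and affine degeneracy, using large numbers. Padded versions for certain fractions of outliers are noted in [7, 10], and lower bounds for LMS are derived from affine degeneracy in [6]. Reductions from Clique to robust fitting, with the number of inliers as part of the input, appear in [4, 9].

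The ingredients of our reduction have the following precedents. Counting roots on a variant of the moment curve is the method of [5]. Detecting a clique as $\binom k2$ edges of small rank goes back to Stockmeyer; see Tillmann and Pfetsch [19], who make this explicit with a Vandermonde matrix. Hardt and Moitra [10] represent an edge by a random combination of its endpoints. Mayhew [14] uses truncated bicircular matroids of graphs with multiplied edges, which are an abstract counterpart of our point set. The plan of deriving the hardness of all the estimators from exact fit is Bernholt's. To our knowledge, the reduction below is new.

## 3 Hardness of the estimators

**Definition 3.1 (Degenerate Point Subset problem, $c$-DPS [3])** *Fix $c$ with $0<c\le 1/2$. The input is a set of $n$ points in $d$ dimensions. Decide whether some non-vertical hyperplane contains at least $\lceil(1-c)n\rceil$ of them.*

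**Definition 3.2 (Clique problem)** *The input is a graph and a number $k$ between $1$ and the number of vertices. Decide whether there are $k$ pairwise adjacent vertices.*

Some estimators use a slightly larger threshold than the one in Definition 3.1. We therefore fix an integer offset $b=b(d)$ with $0\le b\le d+1$ and put
$$h=\lceil(1-c)n\rceil+b .$$
For $c$-DPS itself, $b=0$.

**Theorem 3.3** *The $c$-DPS problem is NP-hard for every fixed $c$ with $0<c\le1/2$. More precisely, for every such $c$ and every offset $b$, it is NP-hard to distinguish the following two cases for a set of $n$ distinct points in $\mathbb Z^d$:*

- **(Y)** *Some non-vertical hyperplane contains at least $h$ of the points, but not all of them.*
- **(N)** *No hyperplane, vertical or not, contains $h$ of the points.*

**Proof.** Let $(G_0,k_0)$ be an instance of Clique, and put $k=k_0+2$. Add an edge $e^*$ on two new vertices, and join both of them to all old vertices. Then add $k^2$ isolated edges. The resulting graph $G$ has a $k$-clique if and only if $G_0$ has a $k_0$-clique, and in that case some $k$-clique of $G$ contains $e^*$.

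Let $G$ have the vertices $1,\dots,|V|$ and $m$ edges. Write $K=\binom k2$, so that $m\ge k^2>2K$ and $K\ge3$. The parameters are
$$d=k,\qquad q=m(m-K),\qquad n=\left\lceil\frac{q+b}{c}\right\rceil .$$
They satisfy $n\ge 2q\ge m^2$ and $n-h=\lfloor cn\rfloor-b=q$. Thus a hyperplane contains at least $h$ points if and only if it misses at most $q$.

Draw vertex $i$ at
$$p_i=(i,i^2,\dots,i^k),$$
and draw each edge as the line through its two endpoints. Take $m$ points on the line of every edge, and $n-m^2$ further points on the line of $e^*$. These $n$ points are the instance.

To be explicit, list the edges with these multiplicities as $e_1,\dots,e_n$. For $e_s=\{i,j\}$, take
$$P_s=p_i+(s-i)\,\frac{p_j-p_i}{j-i}.$$
The first coordinate of $P_s$ is $s$, so the points are distinct. They are integral because $j-i$ divides $j^r-i^r$. Their number and their bit lengths are polynomial, and they can be computed in polynomial time once $n$ is known. Computing $n$ is immediate for rational $c$ and a polynomial-time computable $b$; Remark 3.6 covers all other $c$ and $b$.

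The hyperplane $a_0+a_1x_1+\dots+a_{k-1}x_{k-1}+a_ky=0$ contains $p_i$ exactly when $i$ is a root of the nonzero polynomial $a_0+a_1t+\dots+a_kt^k$. This gives two facts:

1. Every hyperplane contains at most $k$ vertices.
2. Any $k$ vertices lie on a non-vertical hyperplane, namely the one given by the monic polynomial with these roots.

**Claim 3.4** *If $G$ has a $k$-clique, then (Y) holds.*

**Proof.** Choose a $k$-clique containing $e^*$, and let $H$ be a non-vertical hyperplane through its vertices. Then $H$ contains the lines of the $K$ clique edges. The other $m-K$ edges carry $m$ points each, so $H$ misses at most $m(m-K)=q$ points. By fact 1, $H$ contains no further vertex. It therefore meets the line of any other edge at most once, and so it does miss some point. □

**Claim 3.5** *If $G$ has no $k$-clique, then (N) holds.*

**Proof.** Let $H$ be any hyperplane. It contains at most $k$ vertices, and these span at most $K-1$ edges. So at least $m-K+1$ edge lines do not lie in $H$, and each of them meets $H$ at most once. Hence $H$ misses at least
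$$(m-K+1)(m-1)=q+K-1>q$$
points. □

The two claims prove the theorem. □

The next two remarks concern only the representation of numbers. The first is needed only when $n$ cannot be computed directly, for example when $c$ is a non-computable real.

**Remark 3.6 (Arbitrary real $c$)** Any $n$ with $n-h=q$ will do, since this equation implies $n\ge2q\ge m^2$. A Turing reduction can find such an $n$ with its oracle. Write $h(\nu)$ for the threshold for $\nu$ points in dimension $d$. For $2d\le j<\nu$, consider the test set
$$\{(t,\dots,t^{d-1},0):1\le t\le j\}\ \cup\ \{(t,\dots,t^{d-1},t^d):1\le t\le\nu-j\}.$$
The hyperplane $y=0$ contains $j$ of its points. By counting roots, every other hyperplane contains fewer than $2d$. So (Y) holds if $j\ge h(\nu)$, and (N) holds otherwise. Trying all $j$ reveals $h(\nu)$ whenever $2d\le h(\nu)<\nu$.

Now fix a rational $c_0$ with $0<c_0\le c$, and start at $\nu=\lceil(q+d+1)/c_0\rceil$, where $\nu-h(\nu)\ge q$. Decrease $\nu$ until $\nu-h(\nu)=q$; this difference drops by at most one per step. Every $\nu$ visited is at least $m^2$ and satisfies $2d\le\nu/2\le h(\nu)<\nu$.

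**Remark 3.7 (Small coordinates)** The instances in [3] have small coordinates, and ours can have them too. Take a prime $\pi$ with $|V|<\pi\le2|V|$, and reduce the coordinates of each $p_i$ modulo $\pi$, following a device of Erdős (see [15]). Facts 1 and 2 follow from the nonvanishing of determinants of orders $k+1$ and $k$. These are congruent to Vandermonde determinants with distinct nodes modulo $\pi$, so both facts remain true. The points $P_s$ are now rational, with polynomially bounded numerators and denominators, and the two claims are unchanged. The same substitution, with a prime between $\nu$ and $2\nu$, works for the test sets above. So the hardness holds in the strong sense.

It remains to check that each estimator distinguishes (Y) from (N). One call suffices in every case.

### 3.1 Estimators that select a subset

In this subsection, fix $\varepsilon$ with $0<\varepsilon\le1/2$ and let $h=\lceil(1-\varepsilon)n\rceil+b$. This includes the two choices mentioned in [3], which are $b=0$ and $b=\lceil\varepsilon(d+1)\rceil$.

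**Definition 3.8 (Subset estimator problem)** *Let $f\ge0$ be a function on point sets that vanishes exactly on the sets lying on a hyperplane. Here "hyperplane" may mean either "any hyperplane" or "non-vertical hyperplane". Find a subset $S$ of $h$ input points that minimizes $f(S)$.*

*For MCD, $f(S)$ is the determinant of the covariance matrix of $S$. For MVE, it is the least volume of a possibly flat ellipsoid covering $S$.*

Both examples vanish exactly when $S$ lies on some hyperplane. For MCD, this is because a covariance matrix is singular exactly when the variance in some direction is zero. For MVE, a set on a hyperplane is covered by a flat ellipsoid, while the convex hull of any other set has positive volume.

**Definition 3.9 (LQS, LTS, LTA and LMS problems)** *Find a vector $\beta$ that minimizes*
$$r_{(h)}(\beta)^2\ \ \text{(LQS)},\qquad \frac1h\sum_{i=1}^h r_{(i)}(\beta)^2\ \ \text{(LTS)},\qquad \frac1h\sum_{i=1}^h|r_{(i)}(\beta)|\ \ \text{(LTA)}.$$
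*LMS is LQS with $\varepsilon=1/2$ and $b=\lceil(d+1)/2\rceil$.*

**Theorem 3.10** *For every fixed $\varepsilon$ with $0<\varepsilon\le1/2$, every subset estimator problem is NP-hard, including MCD and MVE. So are LQS, LTS, LTA and LMS.*

**Proof.** Apply Theorem 3.3 with $c=\varepsilon$. In case (Y), each objective has minimum zero. Hence an optimal subset lies on a hyperplane, and an optimal $\beta$ has at least $h$ zero residuals. In case (N), no subset of size $h$ and no $\beta$ has the respective property. A rank computation or a count of zero residuals tells the cases apart. □

### 3.2 The CM estimator

Let $\rho$ be symmetric, bounded, nondecreasing on $[0,\infty)$ and not identically zero, with $\rho(0)=0$. Write $\rho(\infty)$ for its supremum.

**Definition 3.11 ($\varepsilon$-CM problem)** *Over all $\beta$ and all $\sigma>0$, minimize*
$$\log\sigma+\frac1n\sum_{i=1}^n\rho\!\left(\frac{r_i(\beta)}{\sigma}\right)
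\qquad\text{subject to}\qquad
\frac1n\sum_{i=1}^n\rho\!\left(\frac{r_i(\beta)}{\sigma}\right)\le\varepsilon\rho(\infty).$$
*As in [3], an infimum of $-\infty$ is reported as $\sigma=0$.*

**Theorem 3.12** *For every fixed $\varepsilon$ with $0<\varepsilon\le1/2$, the $\varepsilon$-CM problem is NP-hard.*

**Proof.** Take $c=\varepsilon$ and $b=0$, so that $n-h=\lfloor\varepsilon n\rfloor$.

In case (Y), some $\beta$ has at most $\varepsilon n$ nonzero residuals. With this $\beta$, every $\sigma>0$ is feasible, and the objective tends to $-\infty$ as $\sigma\to0$.

In case (N), the least squares problem on any $h$ points has a positive minimum. Choose $\delta>0$ such that $h\delta^2$ is below all these finitely many minima. Then every $\beta$ has at least $\lfloor\varepsilon n\rfloor+1$ residuals of absolute value at least $\delta$. So a feasible $\sigma$ satisfies
$$\frac{\lfloor\varepsilon n\rfloor+1}{n}\,\rho(\delta/\sigma)\le\varepsilon\rho(\infty).$$
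This fails for all sufficiently small $\sigma$, because $\lfloor\varepsilon n\rfloor+1>\varepsilon n$. Thus the feasible scales are bounded away from zero, and the objective is bounded below. □

### 3.3 Projection Depth and the Stahel-Donoho estimator

**Definition 3.13 (Degenerate pair)** *A univariate location estimator $\mu$ and a scale estimator $\sigma\ge0$ form a degenerate pair if the following holds for some fixed $c$ with $0<c\le1/2$ and $h=\lceil(1-c)n\rceil$:*

- *If at least $h$ of the $n$ numbers equal $w$, then $\mu=w$ and $\sigma=0$.*
- *If no value occurs $h$ times, then $\sigma>0$.*

This is the class DULS of [3]. For even $n$, the usual median and the median absolute deviation (MAD) have both properties with $h=n/2+1$. This corresponds to $c=1/2$ and $b=1$, and for $c=1/2$ our reduction produces an even $n$. The proof below therefore applies to this pair as well.

**Definition 3.14 (PD and SD problems)** *For points $P_1,\dots,P_n$ and a vector $u$, write $u^\top X=(u^\top P_1,\dots,u^\top P_n)$. Put*
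$$OL_i=\max_{|u|=1}\frac{|u^\top P_i-\mu(u^\top X)|}{\sigma(u^\top X)},\qquad PD_i=\frac1{1+OL_i},$$
*where $0/0=0$ and $a/0=\infty$ for $a>0$. The PD problem asks for all the depths $PD_i$. The SD problem asks for the weighted mean and covariance*
$$T=\frac{\sum_iPD_i\,P_i}{\sum_iPD_i},\qquad C=\frac{\sum_iPD_i\,(P_i-T)(P_i-T)^\top}{\sum_iPD_i}.$$
*If all depths are zero, the output is $\infty$.*

Like the definition in [3], this presupposes that the maximum is attained. We use that assumption only when $\sigma(u^\top X)>0$ for all unit vectors $u$. In that situation it is automatic for continuous $\mu$ and $\sigma$, such as the median and the MAD.

**Theorem 3.15** *The PD and SD problems are NP-hard for the median and the MAD, and for every fixed degenerate pair for which the maximum in Definition 3.14 is attained.*

**Proof.** Apply Theorem 3.3 with the threshold $h$ of the pair.

In case (Y), let $H=\{P:u^\top P=w\}$, with $|u|=1$, be the hyperplane provided. Then $\mu(u^\top X)=w$ and $\sigma(u^\top X)=0$. So every point outside $H$ has depth zero, and there is such a point. All positive weights lie on $H$. Hence either the SD output is $\infty$, or $T\in H$ and $u^\top Cu=0$, so that $C$ is singular.

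In case (N), no projection takes the same value $h$ times, so $\sigma(u^\top X)>0$ for every unit vector $u$. Every $OL_i$ is then finite, and every depth is positive. Since the points do not all lie on a hyperplane, $C$ is positive definite.

Thus PD distinguishes the cases by whether some depth is zero, and SD distinguishes them by whether it returns a nonsingular matrix. □

## References

[1] E. Amaldi and V. Kann. The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoretical Computer Science*, 147:181–210, 1995.

[2] O. Arslan, O. Edlund, and H. Ekblom. Algorithms to compute CM- and S-estimates for regression. *Metrika*, 55:37–51, 2002.

[3] T. Bernholt. *Robust estimators are hard to compute*. Technical report, Universität Dortmund, January 2006.

[4] T.-J. Chin, Z. Cai, and F. Neumann. Robust fitting in computer vision: easy or hard? arXiv:1802.06464, 2018.

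[5] J. Erickson. New lower bounds for convex hull problems in odd dimensions. *SIAM Journal on Computing*, 28:1198–1214, 1999.

[6] J. Erickson, S. Har-Peled, and D.M. Mount. On the least median square problem. *Discrete & Computational Geometry*, 36:593–607, 2006.

[7] C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875, 2025.

[8] D. Gervini. The influence function of the Stahel-Donoho estimator of multivariate location and scatter. *Statistics & Probability Letters*, 60:425–435, 2002.

[9] P. Giannopoulos, C. Knauer, G. Rote, and D. Werner. The parameterized complexity of some geometric problems in unbounded dimension. arXiv:0906.3469, 2009.

[10] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. In *Proceedings of COLT*, 2013. arXiv:1211.1041.

[11] D.M. Hawkins and D. Olive. Applications and algorithms for least trimmed sum of absolute deviations regression. *Computational Statistics and Data Analysis*, 32:119–134, 1999.

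[12] R.M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[13] L. Khachiyan. On the complexity of approximating extremal determinants in matrices. *Journal of Complexity*, 11:138–153, 1995.

[14] D. Mayhew. Matroid complexity and non-succinct descriptions. arXiv:math/0702567, 2007.

[15] K.F. Roth. On a problem of Heilbronn. *Journal of the London Mathematical Society*, 26:198–204, 1951.

[16] P.J. Rousseeuw. Least median of squares regression. *Journal of the American Statistical Association*, 79:871–880, 1984.

[17] P.J. Rousseeuw and A.M. Leroy. *Robust Regression and Outlier Detection*. Wiley, 1987.

[18] P.J. Rousseeuw and K. Van Driessen. A fast algorithm for the minimum covariance determinant estimator. *Technometrics*, 41:212–223, 1999.

[19] A.M. Tillmann and M.E. Pfetsch. The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing. *IEEE Transactions on Information Theory*, 60:1248–1259, 2014.

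[20] Y. Zuo. Projection-based depth functions and associated medians. *The Annals of Statistics*, 31:1460–1490, 2003.
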